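# On the limits of modification strategies for probabilistic minimum vertex covering

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 The strategies and a preliminary upper bound · 3 From constraint systems to probabilistic graphs · 4 The ratio of stable strategies · 5 The ratio of polynomial strategies · 6 Conclusions · A Proof of lemma 2 · B Proof of lemma 3

### Abstract

In the probabilistic vertex-covering problem, the vertices of a known graph fail independently, here with a common probability $q$. A modification strategy covers the surviving subgraph with the help of information computed in advance. Merely discarding the absent vertices of a minimum cover is, in expectation, within a factor $1/(1-q)=1+q+O(q^2)$ of reoptimization. We prove lower bounds that match this factor to first order. Fix $\varepsilon>0$ and a sufficiently small constant $q$.

1. On some unweighted graphs of bounded degree, every strategy of ratio $1+(1-\varepsilon)q$ has linear average sensitivity. This is unconditional.
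2. No polynomial-time strategy attains this ratio on all weighted graphs, even with arbitrary precomputed information of polynomial size, unless the solutions of all polynomial-size circuits can be sampled almost uniformly by polynomial-size circuits.
3. No such strategy attains it on all unweighted graphs if there are local one-way functions with hardness exponents arbitrarily close to 1.

A local one-way function with any positive hardness exponent already excludes polynomial-time strategies of ratio $1+cq$ on unweighted graphs, for some $c>0$ and every fixed $q\in(0,1)$.

**Keywords:** a priori optimization, reoptimization, computational complexity, vertex covering, graph

## 1 Introduction

Let $G=(V,E)$ be a graph of order $n$ with positive integer vertex-weights $w$. It is *unweighted* if all weights equal 1. A vertex cover is a set of vertices meeting every edge, and $\tau(G)$ denotes the least weight of such a set. We consider the *probabilistic vertex-covering problem* (PVC) of Murat and Paschos [17] with identical probabilities. It involves the following objects:

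- a random *scenario* $I\subseteq V$, which contains each vertex independently with probability $p=1-q$;
- a *modification strategy* M, which is prepared with knowledge of $(G,p)$, receives $I$, and returns a vertex cover $\mathrm M(I)\subseteq I$ of the induced subgraph $G[I]$;
- the *functional* $E(G^{\mathrm M})=\mathbb E[w(\mathrm M(I))]$;
- the cost of *reoptimization*, $E(G^{\rm opt})=\mathbb E[\tau(G[I])]$.

We say that M *has ratio* $\rho$ if $E(G^{\mathrm M})\le\rho\,E(G^{\rm opt})$.

The purpose of a priori optimization [3] is to pay for one expensive computation and then handle every scenario quickly, at little loss against reoptimization. Three strategies are studied in [17]. On random graphs of 14 to 16 vertices, reoptimization cost between 94% and 99% as much as the best of them. This suggests a question about the framework as a whole. *If one is free to choose the strategy, and the a priori computation is unlimited, how close to reoptimization can a quick modification come?*

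The usual hardness results do not answer this. Vertex cover stays hard after random deletions [2], but there the difficulty lies in the base graph, which we are allowed to solve beforehand. Hardness with preprocessing is known for constraint satisfaction [11], but it uses a worst-case choice of the final instance. For random edges, knowledge of the base graph is in fact powerful. It gives ratio $1+\varepsilon$ with few edge queries and unrestricted computation [5], and ratio $2+\varepsilon$ in constantly many distributed rounds [6].

We answer the question to first order in $q$. The simplest strategy of [17], which only drops the absent vertices, has ratio $1/p=1+q+O(q^2)$ (theorem 1). Our main results say that the coefficient of $q$ is optimal for two large classes of strategies.

- For strategies of sublinear sensitivity, which include all local ones, this holds unconditionally, on unweighted graphs of bounded degree (theorem 2).
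- For all polynomial strategies, it holds on weighted graphs, assuming that some efficiently recognizable set cannot be efficiently sampled (theorem 3). It holds on unweighted graphs under a strong assumption on local one-way functions (theorem 4).

Theorem 4 also shows, assuming exponentially hard local one-way functions, that polynomial strategies cannot approach ratio 1 at any fixed $p\in(0,1)$.

All these bounds come from one construction. The graph has many near-minimum covers, indexed by the solutions of a constraint system. The failures express sparse random preferences among these covers. Reoptimization satisfies almost all the preferences, while a fixed cover satisfies half of them. A strategy that does noticeably better than half must produce near-solutions of linear entropy, and we choose the system so that this is difficult.

Several ingredients are borrowed. The graph is a blow-up of the consistency graph of Feige et al. [10]. The use of noise to separate the words of a code is due to Lovett and Viola [16] and is related to the overlap gap method [13]. Applebaum [1] derived gap problems from exponentially hard local one-way functions, and sparse hashing plays a similar role in his work. Fleming and Yoshida [12] proved a worst-case sensitivity bound of $n^{\Omega(1)}$ for approximating vertex cover within some constant close to 1, and Yoshida and Zhang [21] obtained sensitivity bounds from locally testable codes. In theorem 2, by comparison, the graph is known, the scenario is random, and the ratio is asymptotically exact.

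In what follows, $p$ is rational, $\operatorname{dist}$ is Hamming distance and $h$ is the binary entropy function. A ball of radius $\eta m$ in $\{0,1\}^m$, $\eta\le1/2$, has at most $2^{h(\eta)m}$ points. Circuits may use random bits. They simulate rational probabilities with error $2^{-N}$ for any desired polynomial $N$, and we neglect this error.

## 2 The strategies and a preliminary upper bound

### 2.1 Specification of the strategies

Strategy M1 of [17] holds a vertex cover $C$ of $G$ and returns $C\cap I$. Strategies M2 and M3 then remove isolated or redundant vertices from this set. We allow much more, and all our strategies may be randomized.

A *polynomial strategy* is a polynomial-time algorithm whose input consists of $G$, $p$, $I$ and an *a priori string* of polynomial length. This string is an arbitrary function of $(G,p)$. It may, for instance, contain optimal covers of polynomially many scenarios. Strategies M1, M2 and M3 with their optimal a priori solutions are polynomial.

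For a strategy of any complexity, let $\partial_v(I)$ be the least expected value of $|\mathrm M(I)\triangle \mathrm M(I\triangle\{v\})|$ over all couplings of the two outputs. Following [20], define the *average sensitivity*
$$s(\mathrm M)=\frac1n\sum_{v\in V}\mathbb E[\partial_v(I)].$$
Always $s(\mathrm M)\le n$. We call a strategy *stable* on a family of graphs if $s(\mathrm M)=o(n)$ there.

### 2.2 The ratio of M1

The following elementary bound is the benchmark for the rest of the paper. It rests on the Nemhauser–Trotter decomposition [18]; see [7] for closely related inequalities.

**Theorem 1.** *Every weighted graph satisfies $E(G^{\rm opt})\ge p^2\tau(G)$. Consequently, M1 applied to a minimum-weight cover has ratio $1/p$.*

**Proof.** We first show that every weighted graph $H$ satisfies
$$\sum_{v}\bigl(\tau(H)-\tau(H-v)\bigr)\le2\tau(H).\tag{1}$$
Take a half-integral optimal fractional cover, with level sets $V_0,V_{1/2},V_1$, and an optimal dual solution $y$. Let $y(v)$ be the sum of $y$ over the edges at $v$. By complementary slackness, $y(v)=w(v)$ outside $V_0$, and the edges at $V_1$ with positive dual value all lead to $V_0$.

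If $v\notin V_0$, then $\tau(H)-\tau(H-v)\le w(v)=y(v)$. Now let $v\in V_0$. All neighbors of $V_0$ lie in $V_1$, so $\tau(H)\le w(V_1)+\tau(H[V_{1/2}])$. A cover of $H-v$ has weight at least $\tau(H[V_{1/2}])$ in $V_{1/2}$ and, by weak duality, at least $w(V_1)-y(v)$ in $V_0\cup V_1$. So again $\tau(H)-\tau(H-v)\le y(v)$. Since $\sum_v y(v)\le2\tau(H)$, expression (1) follows.

Put $F(p)=E(G^{\rm opt})$. Differentiating and applying (1) to $G[I]$ gives
$$pF'(p)=\mathbb E\sum_{v\in I}\bigl(\tau(G[I])-\tau(G[I]-v)\bigr)\le2F(p).$$
Hence $F(p)/p^2$ is nonincreasing and $F(p)\ge p^2\tau(G)$. The functional of M1 is $p\,\tau(G)$. ■

## 3 From constraint systems to probabilistic graphs

### 3.1 Building the graph

A *system* $\Phi$ of arity $d$ is a list of $K$ constraints, each on at most $d$ Boolean variables. The variables form a main vector $u\in\{0,1\}^m$ and an auxiliary vector $\pi$. Let $\operatorname{viol}(u,\pi)$ be the number of violated constraints. Call $u$ a *solution* if $\operatorname{viol}(u,\pi)=0$ for some $\pi$. Our systems always have solutions. Let $R(\Phi)$ be the expected distance from a uniform point of $\{0,1\}^m$ to the nearest solution.

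Given positive integers $t,W,T$, build a graph $G$ whose vertices are labeled by partial assignments.

- For $i\le m$ and $j\in\{0,1\}$, create a set $A_i^j$ of $t$ vertices of weight $W$, labeled "$u_i=j$".
- For each constraint and each assignment of its variables that satisfies it, create $T$ vertices of weight 1 labeled by that assignment. Let $B$ be the set of all these vertices, so $|B|\le2^dKT$.
- Join two vertices when their labels disagree on some variable.

A cover $C$ of $G[I]$ is translated into an assignment as follows.

```
BEGIN (*DECODE(I,C)*)
  J ← I \ C;
  set to 1 each variable given value 1 by the label of a vertex of J;
  set all other variables to 0;
  OUTPUT the resulting assignment (u,π);
END. (*DECODE(I,C)*)
```

Since $J$ is independent, this assignment agrees with every label in $J$.

Put $\lambda=tq$. Let $f_i^j=|A_i^j\setminus I|$, and define the *loss* of $u$ by
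$$L(u)=\sum_{i=1}^m f_i^{u_i}.$$
Let $u^*$ minimize $L$ over $\{0,1\}^m$, with ties in each coordinate broken by a fair coin, and put $D_i=|f_i^0-f_i^1|$. By the symmetry between $A_i^0$ and $A_i^1$, the vector $u^*$ is uniform and independent of $(D_i)_i$. Moreover,
$$L(u)-L(u^*)=\sum_{i:\,u_i\ne u_i^*}D_i,\qquad \mathbb E[D_i]\le\min\{2\lambda,\sqrt{2\lambda}\}.\tag{2}$$

**Lemma 1.** *If M has ratio $\rho\ge1$ on $G$ and $(u,\pi)=\mathrm{DECODE}(I,\mathrm M(I))$, then*
$$\mathbb E\bigl[W(L(u)-L(u^*))+T\operatorname{viol}(u,\pi)\bigr]\le W\,\mathbb E[D_1]\,R(\Phi)+q|B|+(\rho-1)(Wtm+|B|).$$

**Proof.** Put $Z=p\,w(V)-Wtm-TK$. The set $J$ contains at most $t-f_i^{u_i}$ vertices of $A_i^0\cup A_i^1$. It contains at most $T$ vertices of each satisfied constraint and none of a violated one. As $w(\mathrm M(I))=w(I)-w(J)$,
$$E(G^{\mathrm M})\ge Z+\mathbb E[WL(u)+T\operatorname{viol}(u,\pi)].$$

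Choose, as a function of $u^*$ alone, a nearest solution $\hat u$ and a satisfying extension of it. The vertices whose labels agree with this assignment form an independent set of weight $Wtm+TK$. Its absent part weighs at most $WL(\hat u)+|B\setminus I|$. By (2),
$$E(G^{\rm opt})\le Z+W\,\mathbb E[L(u^*)]+W\,\mathbb E[D_1]\,R(\Phi)+q|B|.$$

Finally, $B\cup\bigcup_iA_i^0$ covers $G$, so $E(G^{\mathrm M})-E(G^{\rm opt})\le(\rho-1)(Wtm+|B|)$. The three inequalities give the lemma. ■

### 3.2 What it takes to beat M1

Since $\varepsilon$ is arbitrary in the theorems below, it suffices to treat the ratio $1+(1-7\varepsilon)q$ with $0<\varepsilon<1/7$. Put $\gamma=\varepsilon^3/4$ and fix $\eta\in(0,1/2)$ with $h(\eta)\le\gamma$. For a parameter $\nu\in(0,1)$, set
$$t=\lceil\varepsilon/q\rceil,\qquad T=\lceil Wm/(\nu K)\rceil.$$
Call a run of M *good* if its decoded assignment satisfies
$$L(u)\le(1-\varepsilon)\lambda m\quad\text{and}\quad\operatorname{viol}(u,\pi)\le\nu K.$$

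**Proposition 1.** *Suppose that*
$$R(\Phi)\le\frac{\varepsilon m}2\qquad\text{and}\qquad q\le\varepsilon^22^{-d}\Bigl(\frac1\nu+\frac K{Wm}\Bigr)^{-1}.\tag{3}$$

*(a) If M has ratio $1+(1-7\varepsilon)q$ on $G$, then its run is good with probability at least $\varepsilon$.*

*(b) For each fixed $u$, $\Pr[L(u)\le(1-\varepsilon)\lambda m]\le2^{-2\gamma m}$.*

*(c) For each fixed $y\in\{0,1\}^m$, let $\mathcal F_y$ be the set of scenarios in which some $u$ within distance $\eta m$ of $y$ has $L(u)\le(1-\varepsilon)\lambda m$. Then $\Pr[\mathcal F_y]\le2^{-\gamma m}$.*

**Proof.** By (3), we have $\varepsilon\le\lambda\le2\varepsilon$ and
$$|B|\le2^d(Wm/\nu+K)\le\varepsilon^2Wm/q\le\varepsilon Wtm.$$
Since $\min\{f_i^0,f_i^1\}\le f_i^0f_i^1$, we also have $\mathbb E[L(u^*)]\le\lambda^2m\le2\varepsilon\lambda m$. Lemma 1 now gives
$$\mathbb E[WL(u)+T\operatorname{viol}(u,\pi)]\le W\lambda m\bigl(4\varepsilon+(1-7\varepsilon)(1+\varepsilon)\bigr)\le(1-2\varepsilon)W\lambda m.$$
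By Markov's inequality, $WL(u)+T\operatorname{viol}(u,\pi)\le(1-\varepsilon)W\lambda m$ with probability at least $\varepsilon$. Such a run is good, because $T\nu K\ge Wm$ and $\lambda<1$. This proves (a).

For fixed $u$, the loss is binomial with mean $\lambda m$. Chernoff's bound gives probability at most $e^{-\varepsilon^2\lambda m/2}\le2^{-2\gamma m}$, which is (b). A union bound over the ball gives (c). ■

## 4 The ratio of stable strategies

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $q_0>0$ with the following property. For each fixed $q\in(0,q_0]$ there is an infinite family of unweighted graphs of bounded degree on which every strategy of ratio $1+(1-\varepsilon)q$ has $s(\mathrm M)=\Omega(n)$.*

We use two standard facts.

*Expanders* (see [19]). For every $d>5$ there is $\beta>0$ such that, for infinitely many $m$, some bipartite graph has $m$ left vertices of degree 5, has $5m/d$ right vertices of degree $d$, and gives every left set $S$ with $|S|\le\beta m$ at least $3|S|$ neighbors.

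*Hypercontractivity* (see [8]). Start from a random scenario $I_0$ and resample each vertex independently at rate 1, obtaining $I_\theta$ at time $\theta$. There is $\kappa>0$, depending only on $p$, such that for all sets $\mathcal A$ of scenarios and all $\theta\le1$,
$$\Pr[I_0\in\mathcal A,\ I_\theta\in\mathcal A]\le\Pr[\mathcal A]^{1+\kappa\theta}.\tag{4}$$

**Proof of theorem 2.** Take $d\ge10/\varepsilon$. Let $\Phi$ require even parity on the neighborhood of each right vertex of the expander. There are $K\le\varepsilon m/2$ linear equations, so every word is within distance $\varepsilon m/2$ of a solution. Set $W=1$ and $\nu=\min\{\eta/2,\beta/4\}$. Then (3) holds for $q\le q_0:=\varepsilon^22^{-d}/(1+1/\nu)$. The parameters $t$ and $T$ do not depend on $m$, so $G$ has bounded degree and $n=\Theta(m)$. Let M have ratio $1+(1-7\varepsilon)q$.

*Classes of near-solutions.* If $|S|\le\beta m$, then at least $2\cdot3|S|-5|S|=|S|$ equations contain exactly one variable of $S$. So a word of Hamming weight $k\le\beta m$ violates at least $k$ equations. It follows that two words violating at most $\nu K$ equations each are at distance either at most $2\nu m$ or more than $\beta m$. Since $4\nu\le\beta$, the first alternative is an equivalence relation on such words. Its classes have diameter at most $\eta m$.

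For a class $Q$, let $\psi_Q(I)$ be the probability, given $I$, that the run is good and $u\in Q$. Then $\sum_Q\psi_Q\le1$. By proposition 1(c), the support of each $\psi_Q$ has probability at most $2^{-\gamma m}$.

*A random walk on runs.* For each unordered pair of scenarios differing in one vertex, fix an optimal coupling of their outputs. Start from $(I_0,\mathrm M(I_0))$ and resample the vertices at rate 1. Whenever the scenario changes, update the cover according to the corresponding coupling. This is a stationary reversible Markov chain $(I_\theta,C_\theta)$.

Given the state at time $\theta/2$, the states at times $0$ and $\theta$ are independent and identically distributed. By proposition 1(a) and Jensen's inequality, both are good with probability at least $\varepsilon^2$.

The scenario evolves without regard to the cover. Hence, given $(I_0,I_\theta)$, the cover $C_0$ has the law of $\mathrm M(I_0)$. By reversibility, $C_\theta$ has the law of $\mathrm M(I_\theta)$. The probability that both states are good and belong to class $Q$ is therefore at most
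$$\mathbb E\min\{\psi_Q(I_0),\psi_Q(I_\theta)\}=\int_0^1\Pr[\psi_Q(I_0)>z,\ \psi_Q(I_\theta)>z]\,dz\le2^{-\kappa\theta\gamma m}\,\mathbb E[\psi_Q],$$
where we used (4). Take $\theta=\log_2(2/\varepsilon^2)/(\kappa\gamma m)$, which is at most 1 for large $m$, and sum over $Q$. With probability at least $\varepsilon^2/2$, the two states are good and belong to different classes. The expected distance between their decoded words is thus at least $\beta\varepsilon^2m/2$.

On the other hand, by stationarity, the set $J=I\triangle C$ changes in at most $\theta n(1+s(\mathrm M))$ vertices on average during time $\theta$. Each vertex affects at most $d$ decoded variables. Hence
$$\beta\varepsilon^2m/2\le d\,\theta n\,(1+s(\mathrm M)).$$
As $\theta n=O(1)$, we conclude that $s(\mathrm M)=\Omega(n)$. ■

Suppose that each vertex decides whether to join the cover by inspecting the scenario within distance $r$ in $G$, using any a priori information and shared randomness. If $G$ has maximum degree $\Delta$, then $s(\mathrm M)\le(\Delta+1)^r$. On the graphs of theorem 2, ratio $1+(1-\varepsilon)q$ therefore requires $r=\Omega(\log n)$, whereas M1 attains $1/p$ with $r=0$.

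## 5 The ratio of polynomial strategies

An average-case assumption is unavoidable here. If polynomial-size circuits could solve NP search problems with any inverse-polynomial error on all samplable distributions, they could reoptimize almost every scenario.

### 5.1 A bound from the hardness of sampling

**Hypothesis S.** *There are nonempty sets $S_\ell\subseteq\{0,1\}^\ell$, recognized by polynomial-size circuits, and a polynomial $P\ge1$ with the following property. No family of polynomial-size circuits samples, for all large $\ell$, within statistical distance $1/P(\ell)$ of the uniform distribution on $S_\ell$.*

This hypothesis asks only for superpolynomial hardness. It follows, for example, from the keyless multi-collision-resistant hash functions of Bitansky, Kalai and Paneth [4]. These are fixed length-halving functions for which an efficient algorithm cannot find more inputs with a common image than a fixed polynomial in the length of its advice. A sampler for the largest fiber would find any polynomial number of them.

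**Theorem 3.** *Assume hypothesis S and let $\varepsilon\in(0,1)$.*

*(i) There is $q_0>0$ such that, for each fixed $q\in(0,q_0]$, no polynomial strategy has ratio $1+(1-\varepsilon)q$ on all weighted graphs. This holds even with only two distinct weights, both at most $n$.*

*(ii) For each fixed $a\in(0,1)$, no polynomial strategy has this ratio on all unweighted graphs with $q=1/\lceil n^a\rceil$.*

We need the following form of the PCP theorem, derived in appendix A.

**Lemma 2.** *There is a constant $d$, and for every $\eta>0$ there is $\nu\in(0,1)$, such that every satisfiable circuit $\Gamma(y,x)$, $y\in\{0,1\}^m$, has a polynomial-size system of arity $d$ with two properties.*

- *If $\Gamma(y,x)=1$ for some $x$, then $y$ is a solution.*
- *From any $(u,\pi)$ with $\operatorname{viol}(u,\pi)\le\nu K$, one can compute in polynomial time $(y,x)$ with $\Gamma(y,x)=1$ and $\operatorname{dist}(u,y)\le\eta m$.*

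We also use the extractors of [15]. For $m\ge2k$ and $e>0$, there is a polynomial-time map $\operatorname{Ext}:\{0,1\}^m\times\{1,\dots,N\}\to\{0,1\}^k$, with $N=\operatorname{poly}(m/e)$, having the following property. If $y$ takes no value with probability above $2^{-2k}$, and the seed $r$ is uniform and independent of $y$, then $\operatorname{Ext}(y,r)$ is within statistical distance $e$ of uniform.

**Proof of theorem 3.** Suppose that a polynomial strategy M has ratio $1+(1-7\varepsilon)q$. We construct a sampler for $S=S_\ell$, for all large $\ell$.

*The system.* Put $\xi=1/(5P(\ell))$ and $k=\lceil\log_2(|S|/\xi)\rceil$. Under a random linear map to $\{0,1\}^k$, a given element of $S$ collides with another one with probability at most $\xi$. Fix a linear map $H$ under which at most $\xi|S|$ elements of $S$ collide. The set $Y=H(S)$ has density $\zeta=|Y|/2^k\ge\xi/4$. Take the extractor with $e=\xi\zeta$ and $m=\lceil4k/\gamma\rceil+\ell$.

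Given $y$ and a list $x=(x_1,\dots,x_N)$, call a seed $r$ *valid* if $x_r\in S$ and $Hx_r=\operatorname{Ext}(y,r)$. Let $\Gamma(y,x)=1$ when at least $(\zeta-e)N$ seeds are valid. This circuit has polynomial size.

Fewer than $2^{2k}\le2^{m/2}$ strings $y$ have no accepted list. Otherwise, the extractor would map the uniform distribution on these strings into $Y$ with probability below $\zeta-e$. So the system $\Phi$ given by lemma 2 has $R(\Phi)\le m2^{-m/2}\le\varepsilon m/2$.

*The graph.* For (i), take $W=K$, which is at most $n$. Then (3) holds for $q\le q_0:=\varepsilon^22^{-d}/(1+1/\nu)$.

For (ii), take $W=1$. Choose $n$, polynomial in $\ell$, so large that $q=1/\lceil n^a\rceil$ satisfies (3) and $3m/q\le n$. The graph has at most $3tm\le n$ vertices, and we add isolated vertices to reach order $n$. This does not change $E(G^{\rm opt})$. The states of the added vertices can be regarded as random bits of M.

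*The sampler.* Hardwire the graph and its a priori string, and consider the following trial.

```
BEGIN (*TRIAL*)
  draw a scenario I;
  (u,π) ← DECODE(I,M(I));
  IF the run is not good THEN FAIL FI
  compute (y,x) from (u,π) by lemma 2;
  draw a uniform seed r;
  IF r is valid THEN OUTPUT x_r ELSE FAIL FI
END. (*TRIAL*)
```

By proposition 1(a), a trial succeeds with probability at least $\varepsilon(\zeta-e)$, which is inverse polynomial. A good run can produce a given $y$ only if $I\in\mathcal F_y$. Conditional on a good run, each value of $y$ therefore has probability at most $2^{-\gamma m}/\varepsilon\le2^{-2k}$, and the extractor applies.

Let $\mu(z)$ be the probability, given a good run, that $r$ is valid and $\operatorname{Ext}(y,r)=z$. The measure $\mu$ is supported on $Y$, has mass at least $\zeta-e$, and satisfies $\sum_z\max\{\mu(z)-2^{-k},0\}\le e$. Hence
$$\sum_{z\in Y}|\mu(z)-2^{-k}|\le3e.$$
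Normalizing, we find that in a successful trial $Hx_r$ is within statistical distance $3e/\zeta=3\xi$ of uniform on $Y$.

A noncolliding element of $S$ is output with the same probability as its image, and $1/|Y|\ge1/|S|$. So the output probabilities of these elements fall short of $1/|S|$ by at most $3\xi$ in total. The colliding elements contribute at most $\xi$. Thus $x_r$ is within distance $4\xi$ of uniform on $S$. Polynomially many trials give a sampler with error below $5\xi=1/P(\ell)$, contradicting hypothesis S. ■

### 5.2 Unweighted graphs with a fixed probability

In theorem 3, the weights or the vanishing $q$ compensate for the superlinear size of the PCP. We now use a system of linear size, obtained from a different assumption.

**Hypothesis L($\delta$)**, for $0<\delta<1$. *There are functions $g=g_m:\{0,1\}^m\to\{0,1\}^{O(m)}$, each output bit of which depends on $O(1)$ input bits, with the following property. For all large $m$, any given family of polynomial-size circuits finds a preimage of $g(x)$, for uniform $x$, with probability at most $2^{-\delta m}$.*

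We call $\delta$ the *hardness exponent*. The existence of some positive exponent is the assumption of exponentially hard local one-way functions (see [1]), needed here only against polynomial-size circuits. Goldreich's function [14] is the usual candidate. Assuming exponents arbitrarily close to 1, with the function and its locality depending on $\delta$, is a considerably stronger requirement.

**Theorem 4.**

*(i) If L($\delta$) holds for some $\delta>0$, then there is $c>0$ such that, for every fixed $q\in(0,1)$, no polynomial strategy has ratio $1+cq$ on all unweighted graphs.*

*(ii) If L($\delta$) holds for every $\delta<1$, then for every $\varepsilon\in(0,1)$ there is $q_0>0$ such that, for each fixed $q\in(0,q_0]$, no polynomial strategy has ratio $1+(1-\varepsilon)q$ on all unweighted graphs.*

Write $P_g(z)=\Pr_x[g(x)=z]$ and $\omega(k)=\Pr_x[P_g(g(x))\le2^{-k}]$. The next lemma is proved in appendix B.

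**Lemma 3.** *For $g$ as above and $a\in(0,1)$, there is a constant $d=d(a)$ with the following property. Let $m$ be large and let $0\le k\le m$ be an integer with $\omega(k)\ge2^{-am}$. Then there are linear maps $H,H'$, with $k$ and $m-k$ output bits, such that the $m$ equations*
$$u=\varphi(x),\qquad\text{where }\varphi(x)=(Hg(x),H'x),$$
*form a system $\Phi$ of arity $d$, with auxiliary vector $x$ and $R(\Phi)\le2\sqrt a\,m$.*

**Proof of theorem 4.** We prove (i) in three steps, and then (ii).

*Step 1: a strategy approximately inverts $\varphi$.* Take the system of lemma 3 and $q\le a2^{-d}$. Build the graph of section 3.1 with $W=T=1$ and $t=\lceil a^{-1/2}/q\rceil$. Then $a^{-1/2}\le\lambda\le2a^{-1/2}$ and $|B|\le2^dm\le tm$. If M has ratio $1+aq$, lemma 1 gives
$$\mathbb E[L(u)-L(u^*)+\operatorname{viol}(u,x)]\le\bigl(2\sqrt{2\lambda a}+a+2a\lambda\bigr)m\le9a^{1/4}m.$$
By (2), $\operatorname{dist}(\varphi(x),u^*)$ is at most the quantity inside the expectation plus the number of indices with $D_i=0$. The largest atom of a binomial law of variance $\lambda p$ is $O((\lambda p)^{-1/2})$, and $p\ge1/2$, so $\Pr[D_i=0]=O(a^{1/4})$. Hence, for an absolute constant $C_0$,
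$$\Pr[\operatorname{dist}(\varphi(x),u^*)\le C_0a^{1/4}m]\ge1/2.$$

Given $y$, we can sample the scenario conditional on $u^*=y$: draw it freely, then exchange the states of $A_i^0$ and $A_i^1$ wherever $u_i^*\ne y_i$. We thus obtain a polynomial-size circuit $\mathcal A$. For uniform $y$, it *succeeds* with probability at least $1/2$, in the sense that $\varphi(\mathcal A(y))$ is within distance $C_0a^{1/4}m$ of $y$.

*Step 2: inverting $g$.* Put $\Lambda=\lceil\delta m/2\rceil$ and $r=\lceil2/\delta\rceil+1$. Choose constants $\delta/2=a_r>a_{r-1}>\dots>a_0>0$ in this order, so that $\sigma_j=C_0a_j^{1/4}$ satisfies $\sigma_j\le1/2$ and $h(\sigma_j)\le a_{j+1}/2$ for $j<r$. Let $q_1=\min_{j<r}a_j2^{-d(a_j)}$. Fix $q\le q_1$, and suppose that a polynomial strategy has ratio $1+a_0q$.

For each large $m$, let $j\le r$ be the largest index with $\omega(j\Lambda)\ge2^{-a_jm}$. We have $\omega(0)=1$, and $\omega(k)=0$ for $k>m$. So $j$ exists, $j<r$, and $k:=j\Lambda\le m$. Apply step 1 with this $k$ and $a=a_j$.

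Call $x$ *light* if $P_g(g(x))\le2^{-k-\Lambda}$. By the maximality of $j$, there are at most $2^{(1-a_{j+1})m}$ light inputs. A fixed $x$ is a successful output of $\mathcal A$ with probability at most $2^{(h(\sigma_j)-1)m}$. The probability of success with a light output is therefore at most $2^{-a_{j+1}m/2}$. So, with probability at least $1/4$, the circuit succeeds with an output that is not light.

To invert $z$, draw $y_1$ uniformly from the ball of radius $\sigma_jm$ around $Hz$ in $\{0,1\}^k$, draw $y_2$ uniformly from $\{0,1\}^{m-k}$, and return $\mathcal A(y_1,y_2)$. The ball has at most $2^{\delta m/4}$ points. Every $y$ on which $\mathcal A$ can succeed with an output in $g^{-1}(z)$ is thus drawn with probability at least $2^{k-\delta m/4}\,2^{-m}$. The inversion probability is at least
$$\sum_{z:\,P_g(z)>2^{-k-\Lambda}}P_g(z)\,2^{k-\delta m/4}\Pr_y[\mathcal A\text{ succeeds and }g(\mathcal A(y))=z]\ \ge\ \frac{2^{-\Lambda-\delta m/4}}4.$$
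This exceeds $2^{-\delta m}$ for large $m$, a contradiction.

*Step 3: larger failure probabilities.* Let $q'>q_1$, and let $b$ be the least integer with $q:=(q')^b\le q_1$. Then $q>q_1^2$. Take the graph $G$ used above for $q$. Form $G'$ by replacing each vertex with a clique of order $b$, and each edge with a complete bipartite graph.

Declare a vertex of $G$ present when its clique contains a present vertex. This maps scenarios of $G'$ with failure probability $q'$ to scenarios of $G$ with failure probability $q$. Corresponding subgraphs have the same independence number, and independent sets project without loss of size. Given a scenario of $G$, we can sample one of $G'$ from the conditional law. So a polynomial strategy for $G'$ gives one for $G$ with the same additive excess over reoptimization.

Since $n\le3tm$ and $\tau(G)\ge tm$, theorem 1 gives $E(G^{\rm opt})\ge n/12$. Also,
$$E(G'^{\,\rm opt})\le(1-q')bn\le n\ln(1/q)\le2n\ln(1/q_1).$$
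With $c=a_0q_1^2/(24\ln(1/q_1))$, ratio $1+c$ on $G'$ would give ratio $1+a_0q$ on $G$, contradicting step 2. As $c\le a_0$, part (i) follows.

*Part (ii).* Choose $a>0$ with $4\sqrt a\le\varepsilon$ and $2a<\gamma$, and take $g$ satisfying L($1-a$). For large $m$, every $z$ has $P_g(z)\le2^{-(1-a)m}$, since a circuit can store a preimage of the most likely value. So lemma 3 applies with $k=\lfloor(1-a)m\rfloor$ and gives $R(\Phi)\le\varepsilon m/2$. Use the parameters of section 3.2 with $W=1$, $K=m$ and $\nu=\eta$. Condition (3) holds for all $q$ below a constant $q_0$.

Suppose that a polynomial strategy M has ratio $1+(1-7\varepsilon)q$. Given $z=g(x_0)$, proceed as follows.

1. Guess $H'x_0$. This yields $\varphi(x_0)$ with probability at least $2^{-am-1}$.
2. Draw $u_0$ uniformly within distance $\eta m$ of the guessed value of $\varphi(x_0)$.
3. Draw $I$ conditional on $L(u_0)\le(1-\varepsilon)\lambda m$. To do so, draw the number of failures in $\bigcup_iA_i^{(u_0)_i}$ from a truncated binomial law, place them uniformly, and draw the other vertices as usual.
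4. Output the vector $x$ of $\mathrm{DECODE}(I,\mathrm M(I))$.

A good run that decodes to $(u_0,x_0)$ has $\operatorname{dist}(u_0,\varphi(x_0))\le\eta m$ and lies in the conditioning event. By proposition 1(b), conditioning multiplies its probability by at least $2^{2\gamma m}$. So we recover $x_0$ with probability at least
$$\sum_{x_0,u_0}2^{-m}\,2^{-am-1}\,2^{-\gamma m}\,2^{2\gamma m}\Pr[\text{the run is good and decodes to }(u_0,x_0)]\ \ge\ \frac\varepsilon2\,2^{-(1+a-\gamma)m}.$$
Since $2a<\gamma$, this exceeds $2^{-(1-a)m}$ for large $m$, a contradiction. ■

## 6 Conclusions

As $q\to0$, the best ratio against reoptimization that stable strategies can guarantee is $1+q-o(q)$, and M1 attains it to first order. The same is true of all polynomial strategies, on weighted graphs under hypothesis S, and on unweighted graphs if L($\delta$) holds for every $\delta<1$. In these settings, no refinement of M2 or M3, and no richer a priori solution, improves the leading term of the worst-case guarantee.

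Two questions remain open. The first is the exact threshold at a fixed probability such as $p=1/2$, where the constant given by theorem 4 is very small. The second is whether hypothesis S alone gives the sharp bound for unweighted graphs with constant $q$.

## A Proof of lemma 2

We use the assignment testers of [9]. There are constants $d$ and $\kappa_0\in(0,1)$ such that any satisfiable circuit can be converted, in polynomial time, into a system of arity $d$ on its inputs and on auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at relative distance $z$ from the set of accepted inputs, then all its extensions violate at least a fraction $\kappa_0z$ of the constraints.

We combine this with the standard device of encoding the witness. Let $\operatorname{Enc}(y,x)\in\{0,1\}^{N'}$ be a code with polynomial-time encoding and polynomial-time decoding from a constant fraction $\beta_0$ of errors [19]. Consider a circuit whose input consists of $N'$ blocks of $m$ bits followed by $m$ blocks of $N'$ bits. It accepts when, for some $(y,x)$ with $\Gamma(y,x)=1$, the first blocks all equal $y$ and the others all equal $\operatorname{Enc}(y,x)$. It checks this by decoding and re-encoding.

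Apply the tester to this circuit. Then substitute $u$ for each of the first blocks, and one auxiliary vector $v$ for each of the others. The first property of the lemma is immediate.

If at most $\nu K$ constraints are violated, then some $(y,x)$ with $\Gamma(y,x)=1$ satisfies
$$N'\operatorname{dist}(u,y)+m\operatorname{dist}(v,\operatorname{Enc}(y,x))\le2mN'\nu/\kappa_0.$$
With $\nu=\kappa_0\min\{\eta,\beta_0\}/2$, we get $\operatorname{dist}(u,y)\le\eta m$, and decoding $v$ returns $(y,x)$. ■

## B Proof of lemma 3

Choose $\beta\in(0,1/2)$ so small that balls of relative radius $\beta$, in both the domain and the codomain of $g$, have at most $2^{am}$ points. Call two vectors *close* if their relative distance is at most $\beta$, and *far* otherwise. Choose an odd constant $d_1$ with $1+(1-2\beta)^{d_1}\le2^a$.

Let each output bit of $H$ and of $H'$ be the parity of $d_1$ coordinates of its input, all chosen independently and uniformly. The resulting system has constant arity. An output bit takes the same value on two far vectors with probability at most $(1+(1-2\beta)^{d_1})/2\le2^{a-1}$.

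Let $X=\{x:P_g(g(x))\le2^{-k}\}$, so that $|X|\ge2^{(1-a)m}$. Fix $x\in X$. We bound the expected number of $x'\in X$ with $\varphi(x')=\varphi(x)$ in three cases.

- There are at most $2^{am}$ vectors $x'$ close to $x$.
- There are at most $2^{am}2^{m-k}$ vectors $x'\in X$ far from $x$ with $g(x')$ close to $g(x)$. Each collides with $x$ under $H'$ with probability at most $2^{(a-1)(m-k)}$. They contribute at most $2^{2am}$.
- Each remaining $x'$ collides with $x$ with probability at most $2^{(a-1)m}$. They contribute at most $2^{am}$.

So some choice of $H,H'$ has at most $3\cdot2^{2am}|X|$ colliding ordered pairs in $X$. By the Cauchy–Schwarz inequality,
$$|\varphi(X)|\ge\frac{|X|}{3\cdot2^{2am}}\ge2^{(1-4a)m}$$
for large $m$. The distance to the image of $\varphi$ is a 1-Lipschitz function on $\{0,1\}^m$ with mean $R(\Phi)$, and it vanishes with probability at least $2^{-4am}$. The bounded-differences inequality gives $2^{-4am}\le\exp(-2R(\Phi)^2/m)$. Hence $R(\Phi)\le2\sqrt a\,m$. ■
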